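\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}
\def\FF{\mathcal{F}}
\def\NN{\mathcal{N}}

\begin{document}
\title{A second probability threshold for line search methods\\
based on probabilistic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A line search whose gradient estimates are accurate with probability $p>1/2$ is
known to be as efficient as gradient descent, up to a constant. For convex
functions this has been proved assuming that the iterates stay bounded. We show
that when no bound is imposed on the iterates or on the step size, the correct
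threshold is $p_*=1/(1+\gamma)$, where $\gamma$ is the backtracking factor. For
halving and doubling it equals $2/3$. If $p\ge p_*$, the method minimizes every
smooth convex function, and its iterates converge on every smooth analytic
function with bounded level sets. If $1/2<p<p_*$, each statement can fail with
probability one, in dimensions three and two respectively, even when the accurate
estimates are exact.

We also determine the convex complexity in terms of the initial distance to a
solution, up to constant factors in the exponent. It is polynomial above $p_*$,
quasi-polynomial at $p_*$ and unbounded below $p_*$. Below $p_*$, a cap on the
step size restores convergence, at a worst-case cost that is exponential in a
power of the cap.
\end{abstract}

\section{Introduction}

Our subject is the problem
\[
\min_{x\in\RR^n} f(x),
\]
in which $\nabla f$ is Lipschitz continuous with constant $L$, values of $f$ are
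computed exactly, and the gradient is available only through random estimates.

Cartis and Scheinberg \cite{CS} analyzed a line search for this setting. It draws
a new estimate at every iteration and tests the resulting step by the Armijo
condition. The step size is divided by $\gamma\in(0,1)$ after a success and
multiplied by $\gamma$ after a failure. Each estimate is accurate (the iteration
is \emph{true}) with conditional probability at least $p$, and is otherwise
arbitrary (the iteration is \emph{false}). For $p>1/2$ and convex $f$, they bound
the expected number of iterations to reach accuracy $\epsilon$ by
$O(D^2/\epsilon)$. Their proof uses two bounds: a cap $\alpha_{\max}$ on the step
size, and the radius $D$ of the initial level set.

The cap was later removed by Berahas, Cao and Scheinberg \cite{BCS} and by Jin,
Scheinberg and Xie \cite{JSX}. Their convex results, like those of Paquette and
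Scheinberg \cite{PS}, still assume a bound on the distance from the iterates to a
minimizer. Nguyen, Scheinberg and Tran \cite{NST} work with the initial distance
instead. However, they require the conditional mean square error of the $k$th
estimate to be at most $\alpha_k^{-2}k^{-2-\beta}$ with $\beta>0$, so false
estimates are no longer arbitrary. With exact gradients, the classical Armijo
method needs no assumption on the level sets \cite{BGIS}.

We ask whether the two bounds can be dropped together. The question concerns the
false iterations that are \emph{successful}. These look harmless, since they
reduce $f$ and enlarge the step size. But when the step size is large, the true
iterations may all fail while the false ones all succeed. The step size is then
multiplied on average by $p\gamma+(1-p)/\gamma$, and
\[
p\gamma+\frac{1-p}{\gamma}\le1\quad\Longleftrightarrow\quad
p\ge p_*:=\frac1{1+\gamma}.
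\]
An inflated step size lets a false iteration move the iterate far in exchange for
very little decrease. We prove that $p_*$ is exactly the point at which this
mechanism destroys convergence. The main results are as follows.

\begin{itemize}
\item Without a cap, $f(x^k)\to\inf f$ almost surely for all smooth convex $f$ and
all models of the above kind if and only if $p\ge p_*$.

\item The same condition is necessary and sufficient for almost sure convergence
of the iterates on analytic functions with bounded level sets. Thus the threshold
matters for bounded iterates too.

\item Let $K=LR^2/\epsilon$, where $R$ is the initial distance to a minimizer of a
convex $f$. Without a cap, the worst-case median number of iterations is
\[
K^{\Theta(1/\sqrt{p-p_*})}\ \text{ if }p>p_*,\qquad
K^{\Theta(\log K)}\ \text{ if }p=p_*,\qquad
\infty\ \text{ if }p<p_*,
\]
for large $K$. We also give matching bounds for the capped method.
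\end{itemize}

The condition $p>1/2$ keeps the step size from becoming too small, and this side
of the process has been studied closely. Jin, Scheinberg and Xie \cite{JSX2} bound
the smallest step size by comparison with a reflected random walk, a device that
we also use. Huang and Zhang \cite{HZ} prove non-convergence of probabilistic
direct search when its steps shrink too fast. In our examples the step size never
falls below a fixed constant. To our knowledge, no threshold arising from its
upper tail has been identified before. The recent methods of \cite{SX,ZLHG} for
unreliable gradients contain further safeguards, and are not considered here.

Section~\ref{sec:scheme} states the algorithm and analyzes its step size process.
Section~\ref{sec:upper} derives the convergence results, and
Section~\ref{sec:lower} constructs the unfavorable models.
Section~\ref{sec:final} combines the two into the final theorems.

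\section{A line search scheme with random models}\label{sec:scheme}

\subsection{The algorithm and the probabilistic models}

The following is Algorithm 3.1 of \cite{CS}, with an infinite cap allowed.

\begin{algorithm}\label{alg}{\bf Line search with random models}\\
Fix $\gamma,\theta\in(0,1)$, $x^0\in\RR^n$ and
$0<\alpha_0\le\alpha_{\max}\le\infty$, with $\alpha_0$ finite. For $k=0,1,\dots$:
\begin{description}
\item[1. Model.] Draw a gradient estimate $g^k$.
\item[2. Test.] Call the iteration successful if
$f(x^k-\alpha_kg^k)\le f(x^k)-\theta\alpha_k\|g^k\|^2$.
\item[3. Update.] After a success, set $x^{k+1}=x^k-\alpha_kg^k$ and
$\alpha_{k+1}=\min\{\alpha_{\max},\alpha_k/\gamma\}$. After a failure, set
$x^{k+1}=x^k$ and $\alpha_{k+1}=\gamma\alpha_k$.
\end{description}
\end{algorithm}

We use the same symbols for random variables and their realizations. Let
$\FF_{k-1}$ be the history before $g^k$ is drawn, and let $\Theta_k$ be the
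indicator of success. A stopping time $N$ is one with $\{k<N\}\in\FF_{k-1}$ for
all $k$. The next assumption is in force throughout.

\begin{assumption}\label{ass}
The gradient of $f$ is $L$-Lipschitz. For constants $\kappa,\tau\in[0,\infty)$ and
$p\in(1/2,1)$, the indicators
\[
I_k=\one\big\{\|g^k-\nabla f(x^k)\|\le\min\{\tau,\kappa\alpha_k\}\|g^k\|\big\}
\]
of true iterations satisfy $P(I_k=1\mid\FF_{k-1})\ge p$.
\end{assumption}

This is the accuracy condition of \cite{JSX} without an absolute error term. With
a finite cap and $\tau=\kappa\alpha_{\max}$, it is the condition of \cite{CS}.

Let $m_0\ge0$ be the least integer with
$C:=\gamma^{m_0}\alpha_0\le(1-\theta)/(L/2+\kappa)$, and put $C_i=\gamma^{-i}C$
for $i\in\mathbb Z$. We take $\alpha_{\max}=C_M$ with $m_0\le M\le\infty$, so that
every $\alpha_k$ is one of the $C_i$. Define
\[
q=\frac{1-p}{p},\qquad \lambda=\frac{\log q}{\log\gamma},\qquad
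\rho=\frac q\gamma,\qquad W_m=\sum_{i=0}^m\rho^i\quad(0\le m\le\infty).
\]
The conditions $p\ge p_*$, $\lambda\ge1$ and $\rho\le1$ are equivalent. We write
$m\wedge M=\min\{m,M\}$. The letter $c$ denotes positive constants that depend
only on $\gamma,\theta,\alpha_0,L,\kappa,\tau$ and may change from line to line.

\begin{lemma}[\cite{CS}, Section 3]\label{lem:basic}
Let $d_k=f(x^k)-f(x^{k+1})$ and $\nu=\theta/(1+\tau)^2$. Then
\begin{equation}\label{eq:basic}
\|x^{k+1}-x^k\|^2\le\frac{\alpha_kd_k}{\theta},\qquad
d_k\ge\nu\alpha_kI_k\Theta_k\|\nabla f(x^k)\|^2,
\end{equation}
and every true iteration with $\alpha_k\le C$ is successful.
\end{lemma}

\begin{proof}
Both inequalities follow from the test in Step 2, since
$\|\nabla f(x^k)\|\le(1+\tau)\|g^k\|$ on true iterations. On those iterations the
Lipschitz condition also gives
$f(x^k-\alpha_kg^k)\le f(x^k)-\alpha_k(1-(\kappa+L/2)\alpha_k)\|g^k\|^2$, which
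proves the last claim.
\end{proof}

\subsection{Bounding the number of small step sizes}

The next lemma is essentially Lemma 2.3 of \cite{CS}.

\begin{lemma}\label{lem:small}
For every bounded stopping time $N$,
\[
\EE N\le\frac{2p}{2p-1}\,\EE\,\#\{k<N:\alpha_k\ge C\}.
\]
In particular, almost surely $\alpha_k\ge C$ infinitely often.
\end{lemma}

\begin{proof}
Since $\alpha_0\ge C$, each success at a step size $C_i<C$ can be matched with its
own earlier failure at $C_{i+1}$. Hence at most $N/2$ such successes occur before
time $N$. True iterations with $\alpha_k<C$ are successful, so
$p\,\EE\#\{k<N:\alpha_k<C\}\le\EE N/2$. This gives the inequality. Applied to
truncations of the time needed to complete $s$ iterations with $\alpha_k\ge C$, it
shows that this time has finite mean for every $s$.
\end{proof}

\subsection{Bounding the sum of the step sizes}

By \eqref{eq:basic}, all step sizes contribute to the movement of the iterates,
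while only those of true successful iterations guarantee progress. The following
lemma compares the two sums. It refines the counting of increases and decreases in
\cite[Section 2.6]{CS} by treating each value $C_i$ separately and by allowing
weights.

\begin{lemma}\label{lem:key}
Let $w_0\ge w_1\ge\dots\ge0$, where $w_0$ is constant and $w_k$ is
$\FF_{k-1}$-measurable. Put $c_0=4/(\gamma(1-\gamma))$. If $W_m<\infty$, then
\[
\EE\sum_{k\ge0}w_k\alpha_k\one\{\alpha_k\le C_m\}\le
c_0W_m\Big(\alpha_0w_0+\EE\sum_{k\ge0}w_{k+1}\alpha_kI_k\Theta_k\Big).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $m$ is finite and that $w_k=0$ after a
fixed time. Define
\[
n_i=\EE\sum_kw_k\one\{\alpha_k=C_i\},\qquad
s_i=\EE\sum_kw_{k+1}I_k\Theta_k\one\{\alpha_k=C_i\}.
\]
Fix $i\ge1$ and let $Y_k=w_k\one\{\alpha_k\ge C_i\}$. The update rule gives
\[
Y_{k+1}-Y_k\le w_{k+1}\Theta_k\one\{\alpha_k\in\{C_{i-1},C_i\}\}
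-w_k\one\{\alpha_k=C_i\}.
\]
We sum over $k$, use $w_{k+1}\Theta_k\le w_{k+1}I_k\Theta_k+w_k(1-I_k)$, and take
expectations. The result is
\[
n_i\le w_0\one\{i\le m_0\}+s_i+s_{i-1}+(1-p)(n_i+n_{i-1}).
\]
Equivalently,
\begin{equation}\label{eq:rec}
C_in_i\le\rho\,C_{i-1}n_{i-1}+e_i,\qquad
e_i:=\frac{C_i}p\big(s_i+s_{i-1}+w_0\one\{i\le m_0\}\big).
\end{equation}
For $i\le0$ the true iterations are successful, so
$pn_i\le s_i+\EE\sum_k(w_k-w_{k+1})\one\{\alpha_k=C_i\}$. Therefore
\begin{equation}\label{eq:base}
\sum_{i\le0}C_in_i\le e_0:=\frac1p\Big(Cw_0+\sum_{i\le0}C_is_i\Big).
\end{equation}
Iterating \eqref{eq:rec} from \eqref{eq:base}, we obtain
\[
\sum_{i\le m}C_in_i\le W_m\sum_{i=0}^me_i\le
\frac{W_m}p\Big(\frac{\alpha_0w_0}{1-\gamma}
+\big(1+\gamma^{-1}\big)\sum_iC_is_i\Big).
\]
The lemma follows because $p>1/2$.
\end{proof}

The shifted weight $w_{k+1}$ on the right allows us to stop the process without
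paying for its last step. This yields an almost sure version of the comparison.

\begin{lemma}\label{lem:as}
Suppose that $p\ge p_*$ or $M<\infty$, and let
$S_k=\sum_{i<k}\alpha_iI_i\Theta_i$. Almost surely, $S_k\to\infty$ and there is a
finite random $\Gamma$ such that
\[
\sum_{i\le k}\alpha_i\le\Gamma\,(2+S_k)\log^3(2+S_k)\qquad\text{for all }k.
\]
\end{lemma}

\begin{proof}
In both cases $W_{m\wedge M}=O(m+1)$. Apply Lemma~\ref{lem:key} with
$w_k=\one\{S_k\le\gamma^{-j}\}$ and $m=(2j)\wedge M$. Since
$\sum_kw_{k+1}\alpha_kI_k\Theta_k\le\gamma^{-j}$, the variable
$T_j=\sum_kw_k\alpha_k\one\{\alpha_k\le C_{2j}\}$ has mean $O(j\gamma^{-j})$. By
Markov's inequality and the Borel--Cantelli lemma, almost surely
$T_j\le j^3\gamma^{-j}<C_{2j}$ for all large $j$.

For such $j$, no iteration with $w_k=1$ has $\alpha_k=C_{2j}$. If also
$2j\ge m_0$, none has a larger step size, because $\alpha_k$ cannot skip a value.
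Thus $\sum_kw_k\alpha_k\le j^3\gamma^{-j}$ for all $j$ beyond a random $j_0$. Given
$k$, we take the least $j\ge j_0$ with $\gamma^{-j}\ge S_k$ and obtain the stated
bound. Finally, $\sum_k\alpha_k=\infty$ by Lemma~\ref{lem:small}, so
$S_k\to\infty$.
\end{proof}

\section{Convergence of the line search algorithm}\label{sec:upper}

\subsection{The convex case}

Let $f$ be convex. It need not have a minimizer, so we compare with an arbitrary
point $y$. Define
\[
R_k=\|x^k-y\|,\qquad \Delta_k=f(x^k)-f(y),\qquad
N_\epsilon=\inf\{k:\Delta_k\le\epsilon\}.
\]
False iterations can increase $R_k$, but only by decreasing $\Delta_k$. We
therefore measure progress by a product of powers of the two.

\begin{lemma}\label{lem:pot}
If $b>0$ and $\Delta_{k+1}>0$, then
\[
R_{k+1}^2\Delta_{k+1}^{2b}-R_k^2\Delta_k^{2b}\le
\frac{\alpha_k\Delta_k^{2b+1}}{b\theta}
-b\nu\,\alpha_kI_k\Theta_k\Delta_{k+1}^{2b+1}.
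\]
\end{lemma}

\begin{proof}
Let $\delta=d_k/\Delta_k\in[0,1)$ and $V=R_k^2\Delta_k^{2b}$. By \eqref{eq:basic}
and the Cauchy--Schwarz inequality,
\[
R_{k+1}^2\le\big(R_k+\sqrt{\alpha_k\delta\Delta_k/\theta}\big)^2
\le(1+b\delta)\Big(R_k^2+\frac{\alpha_k\Delta_k}{b\theta}\Big).
\]
We multiply by $\Delta_{k+1}^{2b}=(1-\delta)^{2b}\Delta_k^{2b}$ and use the
inequality $(1+b\delta)(1-\delta)^b\le1$ twice:
\[
R_{k+1}^2\Delta_{k+1}^{2b}
\le(1-\delta)^bV+\frac{\alpha_k\Delta_k^{2b+1}}{b\theta}
\le V-b\delta(1-\delta)^bV+\frac{\alpha_k\Delta_k^{2b+1}}{b\theta}.
\]
Convexity gives $\Delta_k\le R_k\|\nabla f(x^k)\|$, so \eqref{eq:basic} implies
$\delta V\ge\nu\alpha_kI_k\Theta_k\Delta_k^{2b+1}$. It remains to note that
$(1-\delta)^b\Delta_k^{2b+1}\ge\Delta_{k+1}^{2b+1}$.
\end{proof}

\begin{theorem}\label{th:convex}
Let $f$ be convex and $0<\epsilon<\Delta_0$. Define
\[
b_m=\sqrt{\frac{2c_0W_m}{\nu\theta}},\qquad
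B_m=\frac{2c_0W_m\alpha_0\Delta_0+b_m\theta R_0^2}{C\epsilon}
\Big(\frac{\Delta_0}\epsilon\Big)^{2b_m}.
\]
For all integers $m\ge m_0$ and $t\ge1$,
\begin{equation}\label{eq:tail}
P(N_\epsilon>t)\le B_m\Big(\frac{2p}{(2p-1)t}+\gamma^m\Big).
\end{equation}
If $W_M<\infty$, that is, if $p>p_*$ or $M<\infty$, then also
\begin{equation}\label{eq:mean}
\EE N_\epsilon\le\frac{2p}{2p-1}B_M.
\end{equation}
\end{theorem}

\begin{proof}
Write $b=b_m$. Let $H=\inf\{k:\alpha_k>C_m\}$, $N=\min\{N_\epsilon,H,t\}$ and
$w_k=\Delta_k^{2b+1}\one\{k<N\}$. The quantities
\[
T=\EE\sum_kw_k\alpha_k,\qquad S=\EE\sum_kw_{k+1}\alpha_kI_k\Theta_k
\]
are finite. Summing Lemma~\ref{lem:pot} over $k\le N-2$ gives
\[
b\nu S\le R_0^2\Delta_0^{2b}+\frac T{b\theta}.
\]
By Lemma~\ref{lem:key} and the choice of $b$,
\[
T\le c_0W_m(\alpha_0w_0+S)\le
c_0W_m\alpha_0\Delta_0^{2b+1}+\frac{b\theta}2R_0^2\Delta_0^{2b}+\frac T2.
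\]
Since $w_k\ge\epsilon^{2b+1}$ for $k<N$, it follows that
$\EE\sum_{k<N}\alpha_k\le CB_m$. Lemma~\ref{lem:small} now gives
$\EE N\le2pB_m/(2p-1)$.

If $N_\epsilon>t$, then either $N=t$, or $N=H$ and $\alpha_{N-1}=C_m$. Markov's
inequality, applied to $N$ and to $\sum_{k<N}\alpha_k$, proves \eqref{eq:tail}. If
$W_M<\infty$, the same argument applies with $m=M$, finite or not. Then
$H=\infty$, and letting $t\to\infty$ proves \eqref{eq:mean}.
\end{proof}

\begin{corollary}\label{cor:convex}
If $f$ is convex, and $p\ge p_*$ or $M<\infty$, then $f(x^k)\to\inf f$ almost
surely.
\end{corollary}

\begin{proof}
If $p\ge p_*$, then $W_m\le m+1$, so $B_m=e^{O(\sqrt m)}$ and $B_m\gamma^m\to0$.
Letting first $t$ and then $m$ tend to infinity in \eqref{eq:tail} shows that
$N_\epsilon<\infty$ almost surely. If $M<\infty$, this follows from
\eqref{eq:mean}. Now let $y$ run through a minimizing sequence and $\epsilon$
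through a sequence tending to zero, and recall that $f(x^k)$ is nonincreasing.
\end{proof}

\subsection{The nonconvex analytic case}

We use the gradient inequality of {\L}ojasiewicz (see \cite{AMA}). If $f$ is real
analytic, then every point $\bar x$ has a neighborhood on which
$\|\nabla f(x)\|\ge a|f(x)-f(\bar x)|^\vartheta$, for some $a>0$ and
$\vartheta\in(1/2,1)$. Absil, Mahony and Andrews \cite{AMA} deduce from it the
convergence of iterates whose decrease is at least a multiple of
$\|\nabla f(x^k)\|\|x^{k+1}-x^k\|$. False successful iterations need not have this
property, and Lemma~\ref{lem:as} takes its place.

\begin{theorem}\label{th:analytic}
Let $f$ be real analytic with $\{x:f(x)\le f(x^0)\}$ bounded. If $p\ge p_*$ or
$M<\infty$, then almost surely $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k$ converges
to a stationary point.
\end{theorem}

\begin{proof}
Fix a realization for which the conclusions of Lemma~\ref{lem:as} hold. Constants
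in this proof may depend on it. Let $f_\infty=\lim f(x^k)$. If $f(x^k)=f_\infty$
for some $k$, the iterates are constant from then on by \eqref{eq:basic}.

Otherwise, cover the compact set $\{f=f_\infty\}$, which contains all cluster
points, by finitely many {\L}ojasiewicz neighborhoods. This gives $a>0$ and
$\vartheta\in(1/2,1)$ with
$\|\nabla f(x^k)\|\ge a(f(x^k)-f_\infty)^\vartheta$ for all large $k$. Consider
the finite sets $\mathcal B_j=\{k:2^{-j-1}<f(x^k)-f_\infty\le2^{-j}\}$. Since
$\sum_{k\in\mathcal B_j}d_k\le2^{-j}$, the second inequality in \eqref{eq:basic}
gives
\[
\sum_{k\in\mathcal B_j}\alpha_kI_k\Theta_k=O\big(2^{(2\vartheta-1)j}\big).
\]
Hence $S_k=O(2^{(2\vartheta-1)j})$ for $k\in\mathcal B_j$, and
Lemma~\ref{lem:as} yields
$\sum_{k\in\mathcal B_j}\alpha_k=O(j^32^{(2\vartheta-1)j})$. By the first
inequality in \eqref{eq:basic},
\[
\sum_{k\in\mathcal B_j}\|x^{k+1}-x^k\|\le
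\Big(\frac1\theta\sum_{k\in\mathcal B_j}\alpha_k
\sum_{k\in\mathcal B_j}d_k\Big)^{1/2}
=O\big(j^{3/2}2^{-(1-\vartheta)j}\big),
\]
which is summable in $j$.

In both cases $x^k$ converges. The limit is stationary because
$\sum_k\alpha_kI_k\Theta_k\|\nabla f(x^k)\|^2<\infty$ while $S_k\to\infty$.
\end{proof}

\section{Random models that inflate the step size}\label{sec:lower}

\subsection{A general construction}

All our examples have the form
\begin{equation}\label{eq:form}
f(u,z)=\phi(u)+\frac\ell2z^2,\qquad z\in\RR.
\end{equation}
The variable $z$ makes long steps along the exact gradient fail. Choose
$\ell\in(\gamma L,L]$ so that $\log_\gamma(\ell C)\in\mathbb Z+\frac12$, and set
\[
\Pi=\prod_{i:\,\ell C_i<2}|1-\ell C_i|,\quad
\eta=\sqrt{\frac{\gamma(1-\theta)}2},\quad
\bar\alpha=\frac2\ell\Big(1+\frac1{\eta^2\Pi^2}\Big),\quad
\mu=\frac1{4\bar\alpha}.
\]
No factor of $\Pi$ vanishes, and $C_i\to0$ geometrically as $i\to-\infty$, so
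$\Pi>0$. Note that $\bar\alpha\ge C$ and $\mu\le\ell\eta^2\le\ell$.

\begin{assumption}\label{ass:phi}
The function $\phi$ is nonnegative and $\nabla\phi$ is $\mu$-Lipschitz. There is a
set $U$ containing $u^0$ such that, for $u\in U$, we have $\nabla\phi(u)\ne0$ and
the points $u(\alpha)=u-\alpha\nabla\phi(u)$ satisfy:
\begin{itemize}
\item[(a)] $\phi(u(\alpha))\ge\phi(u)-\alpha\|\nabla\phi(u)\|^2$ for all
$\alpha>0$;
\item[(b)] $u(\alpha)\in U$ and $\|\nabla\phi(u(\alpha))\|\le\|\nabla\phi(u)\|$
for $0<\alpha\le\bar\alpha$.
\end{itemize}
Moreover, $z^0$ is chosen so that $\ell|z^0|\ge\|\nabla\phi(u^0)\|$.
\end{assumption}

For convex $\phi$, condition (a) is automatic. So is the inequality in (b), by
cocoercivity of the gradient. In general, $\phi\ge0$ implies
$\|\nabla\phi\|^2\le2\mu\phi$. Together with (a), this gives, for
$\alpha\le\bar\alpha$,
\begin{equation}\label{eq:loss}
\frac{\phi(u)}2\le\phi(u(\alpha))\le\phi(u),\qquad
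\log\frac{\phi(u)}{\phi(u(\alpha))}\le
2\bar\alpha\,\frac{\|\nabla\phi(u)\|^2}{\phi(u)}.
\end{equation}

\paragraph{The models.}
Each iteration is independently \emph{clean} with probability $p$ and
\emph{corrupted} otherwise. A clean iteration uses $g^k=\nabla f(x^k)$. A corrupted
one uses $g^k=(u^k-u',0)/\alpha_k$, where $u'\in U$ is determined by the past and
is \emph{admissible}, meaning that
\begin{equation}\label{eq:adm}
\phi(u^k)-\phi(u')\ge\frac{\|u'-u^k\|^2}{\alpha_k},\qquad
\|\nabla\phi(u')\|\le\|\nabla\phi(u^k)\|.
\end{equation}
The \emph{idle} choice $u'=u^k$ is always admissible. Assumption~\ref{ass} holds
because clean iterations are true. A corrupted iteration is successful and moves
the iterate to $(u',z^k)$. In particular, every iteration with $\alpha_k=C$
succeeds, so $\alpha_k\ge C$ for all $k$. We call
$\log(\phi(u^k)/\phi(u^{k+1}))$ the \emph{gain} of iteration $k$.

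\begin{lemma}\label{lem:brake}
Under Assumption~\ref{ass:phi}, every clean successful iteration has
$\alpha_k\le\bar\alpha$. Hence $u^k\in U$ for all $k$, and the gain of a clean
iteration is at most $2\bar\alpha\|\nabla\phi(u^k)\|^2/\phi(u^k)$.
\end{lemma}

\begin{proof}
We may assume $\alpha_{\max}>\bar\alpha$. Put $v_k=\|\nabla\phi(u^k)\|$ and
$\xi_k=\ell|z^k|/v_k$. On a clean iteration with $u^k\in U$, the decrease of $f$ at
the trial point, divided by $\alpha_kv_k^2$, lies between
\[
1-\frac{\alpha_k\mu}2+\xi_k^2\Big(1-\frac{\alpha_k\ell}2\Big)
\quad\text{and}\quad
1+\xi_k^2\Big(1-\frac{\alpha_k\ell}2\Big).
\]
Step 2 compares this quantity with $\theta(1+\xi_k^2)$. Therefore
\begin{align}
\text{success}&\ \Longrightarrow\ \alpha_k\ell\,\xi_k^2\le2(1+\xi_k^2),
\label{eq:succ}\\
\text{failure}&\ \Longrightarrow\ \alpha_k(\mu+\ell\xi_k^2)>2(1-\theta).
\label{eq:fail}
\end{align}
Call a failure \emph{low} if $\alpha_k\ell<2/\gamma$. At a low failure,
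\eqref{eq:fail} and $\mu\le\ell\eta^2$ give $\xi_k\ge\eta$.

Suppose the first claim holds for all iterations before $k$. Then
$u^0,\dots,u^k\in U$ and $v_0\ge\dots\ge v_k$. Let $k'$ be the index following the
last low failure before $k$, or $k'=0$ if there is none. In either case
$\xi_{k'}\ge\eta$.

Among iterations $k',\dots,k-1$, each value $C_i<2/\ell$ is used by at most one
success, since returning to it would require a low failure. Only clean successes
change $z$, and they multiply it by $1-\ell\alpha_j$. This factor has modulus at
least one when $\alpha_j\ge2/\ell$. Consequently $|z^k|\ge\Pi|z^{k'}|$ and
$\xi_k\ge\eta\Pi$. Now \eqref{eq:succ} proves the claim for iteration $k$. The
other assertions follow from (b) and \eqref{eq:loss}.
\end{proof}

Corrupted iterations, in contrast, get to use large step sizes. Let
$\Lambda_p=(1-p)^{-1}(2p-1)^{-2}$.

\begin{lemma}\label{lem:wait}
Start counting iterations at any stopping time, and condition on the history up to
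that time.
\begin{itemize}
\item[(i)] Let $0\le m\le M$ be finite and $A\ge C_m$. The expected number of
iterations until the step sizes of the corrupted ones add up to at least $A$ is at
most $c\Lambda_pA/W_m$.
\item[(ii)] Let $M=\infty$ and $A>0$. The expected number of iterations up to and
including the first corrupted one with $\alpha_k\ge A$ is $O((1+A)^\lambda)$, with
a deterministic constant that may depend on $p$.
\end{itemize}
\end{lemma}

\begin{proof}
In (ii), let $m\ge0$ be the least integer with $C_m\ge A$. Renumber the iterations
from zero. Define $Z_0=0$, and let $Z_{k+1}=\min\{Z_k+1,m\}$ after a corrupted
iteration and $Z_{k+1}=\max\{Z_k-1,0\}$ after a clean one. By induction,
$\alpha_k\ge C_{Z_k}$.

Let $\sigma$ be the number of iterations in question, truncated at an arbitrary
constant, and let $n_i=\EE\#\{k<\sigma:Z_k=i\}$. For $i<m$, the moves of $Z$ from
$i$ to $i+1$ outnumber the reverse moves by zero or one. Thus
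$0\le(1-p)n_i-pn_{i+1}\le1$, which implies
\begin{equation}\label{eq:occ}
q^in_0-\frac1{2p-1}\le n_i\le q^in_0\quad(0\le i\le m),\qquad
\EE\sigma\le\frac{n_0}{2p-1}.
\end{equation}

In (i), the sum of $C_{Z_k}$ over the corrupted iterations $k<\sigma$ is at most
$A+C_m\le2A$. Hence $(1-p)\sum_iC_in_i\le2A$, and \eqref{eq:occ} gives
\[
CW_mn_0\le\frac{2A}{1-p}+\frac{A}{(1-\gamma)(2p-1)}.
\]
In (ii), at most one corrupted iteration $k<\sigma$ has $Z_k=m$. Hence
$(1-p)n_m\le1$ and $n_0=O(q^{-m})$, where $q^{-m}=(C_m/C)^\lambda$. Both claims
follow from the last bound in \eqref{eq:occ} on removing the truncation.
\end{proof}

In the next two subsections, $M=\infty$ and $p<p_*$. Then $\lambda<1$, and we fix
an even integer $r\ge4$ with
\begin{equation}\label{eq:r}
\lambda<1-2/r.
\end{equation}
Constants implied by $O(\cdot)$ there are deterministic and may depend on $p$
and $r$.

\subsection{The convex case}

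\begin{theorem}\label{th:cexconvex}
Let $\alpha_{\max}=\infty$ and $1/2<p<p_*$. There are a convex function on $\RR^3$
that attains its minimum, a starting point, and models satisfying
Assumption~\ref{ass}, such that $\lim f(x^k)>\min f$ almost surely.
\end{theorem}

\begin{proof}
Let $h(t)=(1+t^2)/2$ for $0\le t\le1$ and $h(t)=t$ for $t\ge1$. On $\RR^2$ define
\[
\psi(u)=h(\|u\|_r)-u_1,\qquad \|u\|_r=(u_1^r+u_2^r)^{1/r}.
\]
This function is convex, continuously differentiable and nonnegative, and
$\psi(1,0)=0$. Its gradient is Lipschitz, since the Hessians of $\|u\|_r^2$ and
$\|u\|_r$ are continuous away from the origin and homogeneous of degrees $0$ and
$-1$. In \eqref{eq:form} take $\phi=a\psi$, with $a>0$ so small that $\nabla\phi$
is $\mu$-Lipschitz.

Let $u^0=(1,1)$ and $U=\{u:u_1\ge1,\ 0<\psi(u)\le1\}$. On $U$ we have
$\|u\|_r=u_1+\psi$. With $s=\psi/(u_1+\psi)\in(0,1)$,
\[
\partial_1\psi=(1-s)^{r-1}-1<0,\qquad
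|\partial_2\psi|=\big(1-(1-s)^r\big)^{1-1/r}.
\]
Thus $\|\nabla\psi\|$ is an increasing function of $s$, and
\begin{equation}\label{eq:gradpsi}
\|\nabla\psi\|^2\le2r^2(\psi/u_1)^{2-2/r}.
\end{equation}
Gradient steps increase $u_1$. In view of \eqref{eq:loss},
Assumption~\ref{ass:phi} holds for a suitable $z^0$.

Suppose that $2^j\le u_1^k<2^{j+1}$. Define a target $u'\in U$ by
\[
u_1'=2^{j+1},\qquad u_2'>0,\qquad
\psi(u')=\big(1-(j+2)^{-2}\big)\psi(u^k).
\]
A corrupted iteration jumps to this target if it is admissible, and is idle
otherwise. The jump decreases $s$, so the second condition in \eqref{eq:adm}
always holds. Both points have $r$-norm at most $2^{j+1}+1$. The first condition
therefore holds once $\alpha_k$ exceeds a constant times $4^j(j+2)^2/\psi(u^k)$.

Divide $U$ into the cells
\[
U_{ij}=\{u:2^{-i-1}<\psi(u)\le2^{-i},\ 2^j\le u_1<2^{j+1}\},\qquad i,j\ge0.
\]
Since $\psi(u^k)$ and $u_1^k$ are monotone, no cell is entered twice. A jump leaves
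the current cell. By Lemma~\ref{lem:wait}(ii), the expected number of iterations
spent in $U_{ij}$ is $O((2^i4^j(j+2)^2)^\lambda)$. By Lemma~\ref{lem:brake} and
\eqref{eq:gradpsi}, a clean iteration in $U_{ij}$ has gain
$O(2^{-i(1-2/r)}4^{-j(1-1/r)})$. The expected total gain of all clean iterations
is thus at most a constant times
\[
\sum_{i,j\ge0}2^{-i(1-2/r-\lambda)}\,4^{-j(1-1/r-\lambda)}\,(j+2)^{2\lambda},
\]
which is finite by \eqref{eq:r}. There is at most one jump for each $j$, so the
jumps gain at most $-\sum_{j\ge0}\log(1-(j+2)^{-2})=\log2$ in total. Hence almost
surely $\lim f(x^k)\ge\lim\phi(u^k)>0=\min f$.
\end{proof}

\subsection{The nonconvex analytic case}

\begin{theorem}\label{th:cexanalytic}
Let $\alpha_{\max}=\infty$ and $1/2<p<p_*$. There are a real analytic function on
$\RR^2$ with bounded level sets, a starting point, and models satisfying
Assumption~\ref{ass}, such that almost surely $x^k$ does not converge.
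\end{theorem}

\begin{proof}
In \eqref{eq:form} take
\[
\phi(u)=a\,\frac{(u^2-1)^r}{(u^2+1)^{r-1}},\qquad u\in\RR.
\]
This function is nonnegative and coercive, and $\phi''$ is bounded. Choose $a>0$
so that $|\phi''|\le\mu$. The function $\chi(t)=\phi(1+t)$ has a zero of order $r$
at $t=0$. Hence there is $t_0\in(0,1]$ such that, on $[0,t_0]$, it is convex and
strictly increasing, with
\[
\bar\alpha\chi'(t)\le t/2,\qquad \chi'(t)^2=O\big(\chi(t)^{2-2/r}\big).
\]
Let $U=\{u:1<|u|\le1+t_0\}$ and $u^0=1+t_0$, and write $t=|u|-1$. Condition (b) of
Assumption~\ref{ass:phi} is immediate. Condition (a) follows from convexity if
$\alpha\chi'(t)\le t$. Otherwise its right-hand side is at most
$\chi(t)-t\chi'(t)\le0$, so it holds again.

A corrupted iteration jumps to $u'=-\operatorname{sign}(u^k)(1+t/2)$, where
$t=|u^k|-1$, if this point is admissible. Otherwise it is idle. The jump has length
at most $4$, does not increase $|\phi'|$, and at least halves $\phi$. It is
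therefore admissible whenever $\alpha_k\ge32/\phi(u^k)$.

Consider the cells $\{u\in U:2^{-i-1}<\phi(u)/\phi(u^0)\le2^{-i}\}$ for $i\ge0$. By
Lemma~\ref{lem:wait}(ii), the expected number of iterations in the $i$th cell is
$O(2^{i\lambda})$. Thus $\phi(u^k)\to0$ almost surely, and the total gain is
infinite. A clean iteration in the $i$th cell has gain $O(2^{-i(1-2/r)})$. By
\eqref{eq:r}, the total gain of the clean iterations has finite mean. So almost
surely there are infinitely many jumps. Each changes the sign of $u^k$, and hence
both $1$ and $-1$ are cluster points of $u^k$.
\end{proof}

\subsection{The convex quadratic case}

We now allow any $p\in(1/2,1)$ and any cap. The corrupted iterations will transfer
the error, by many small rotations, to coordinates of smaller and smaller
curvature.

\begin{lemma}\label{lem:quad}
Let $J\ge1$ and $\Sigma_J=\sum_{j=0}^{J-1}W_{j\wedge M}^{-1/2}$. There are a
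positive definite quadratic form $f$ on $\RR^{J+2}$, a point $x^0$ with
$\|x^0\|^2=2$, and models satisfying Assumption~\ref{ass}, such that with
probability at least $3/4$,
\[
f(x^k)\ge\frac\mu2\exp(-1-c\Lambda_p\Sigma_J)\qquad
\text{for all }k\le\gamma^{-J}.
\]
\end{lemma}

\begin{proof}
Take $\phi(u)=\frac12\sum_{j=0}^J\mu_ju_j^2$ with $\mu_j=\mu\gamma^j$. Let
$u^0=(1,0,\dots,0)$, $z^0=1$ and $U=\RR^{J+1}\setminus\{0\}$.
Assumption~\ref{ass:phi} holds.

The run is divided into stages $j=0,\dots,J$. During stage $j<J$, we have $u_j>0$
and $u_{j+1}\ge0$, and the other coordinates of $u$ vanish. Put
\[
\zeta=\sqrt{\mu_j}\,u_j+\mathrm i\sqrt{\mu_{j+1}}\,u_{j+1}\in\mathbb C,\qquad
\omega=\arg\zeta,\qquad \beta=\tfrac14W_{j\wedge M}^{-1/2}.
\]
Then $\phi=|\zeta|^2/2$. The stage begins with $\omega=0$ and ends when
$\omega=\pi/2$. A corrupted iteration replaces $\zeta$ by
\[
\zeta'=\zeta\,e^{(\mathrm i-\beta)h},\qquad
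h=\min\Big\{\frac\pi2-\omega,\ \frac{\beta\mu_{j+1}\alpha_k}4\Big\}.
\]

We check admissibility. Since $|\zeta'-\zeta|^2\le2h^2|\zeta|^2$ and
$2\beta h\le1$,
\[
\frac{\|u'-u^k\|^2}{\alpha_k}\le\frac{2h^2|\zeta|^2}{\mu_{j+1}\alpha_k}
\le\frac{\beta h|\zeta|^2}2\le\frac{|\zeta|^2}2\big(1-e^{-2\beta h}\big)
=\phi(u^k)-\phi(u').
\]
Also, $\|\nabla\phi\|^2=|\zeta|^2(\mu_j\cos^2\omega+\mu_{j+1}\sin^2\omega)$ does
not increase. So \eqref{eq:adm} holds.

A clean success multiplies $u_j$ by $1-\alpha_k\mu_j>0$ and $u_{j+1}$ by a larger
factor, so it does not decrease $\omega$. The stage is therefore over by the time
the step sizes of its corrupted iterations add up to $A=2\pi/(\beta\mu_{j+1})$. We
have $A\ge\gamma^{-j}\bar\alpha\ge C_{j\wedge M}$. By Lemma~\ref{lem:wait}(i), the
expected length of the stage is at most
\[
c\Lambda_pA/W_{j\wedge M}\le c\Lambda_p\gamma^{-j}W_{j\wedge M}^{-1/2}.
\]
During the stage $\|\nabla\phi\|^2\le2\mu_j\phi$, so a clean iteration gains at
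most $4\bar\alpha\mu_j=\gamma^j$. The corrupted iterations of the stage gain at
most $\pi\beta$ in total.

Hence the expected gain of stages $0,\dots,J-1$ is at most $c\Lambda_p\Sigma_J$.
With probability at least $3/4$, their gain is at most four times this bound. In
stage $J$ only $u_J$ is nonzero, and we let corrupted iterations be idle. Each
iteration then gains at most $\gamma^J$, and the result follows.
\end{proof}

\begin{remark}
The corrupted estimates need not be large. In the convex examples, \eqref{eq:adm}
implies $\nabla f(x^k)^Tg^k\ge\|g^k\|^2$, so both $\|g^k\|$ and
$\|g^k-\nabla f(x^k)\|$ are at most $\|\nabla f(x^k)\|$. Nor need they vanish. The
idle choice can be replaced by $u'=u^k-\frac C2\nabla\phi(u^k)$, which is
admissible because $\alpha_k\ge C$. Its gain obeys \eqref{eq:loss}, and the proofs
above already allow that gain on every iteration.
\end{remark}

\section{The threshold and the final complexity bounds}\label{sec:final}

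Corollary~\ref{cor:convex} and Theorems~\ref{th:analytic}, \ref{th:cexconvex}
and~\ref{th:cexanalytic} combine into the following characterization.

\begin{theorem}\label{th:main}
Let $\alpha_{\max}=\infty$ and $1/2<p<1$. The following are equivalent.
\begin{itemize}
\item[(i)] $p\ge1/(1+\gamma)$.
\item[(ii)] In every run of Algorithm~\ref{alg} that satisfies
Assumption~\ref{ass} with $f$ convex, $f(x^k)\to\inf f$ almost surely.
\item[(iii)] In every run that satisfies Assumption~\ref{ass} with $f$ real
analytic and with bounded level sets, $x^k$ converges almost surely.
\end{itemize}
\end{theorem}

For the quantitative version, consider all runs satisfying Assumption~\ref{ass},
in any dimension, in which $f$ is convex with a minimizer $y$. Let $\NN(K)$ be the
least integer $t$ such that $P(N_\epsilon\le t)\ge1/2$ for all these runs and all
$\epsilon>0$ with $L\|x^0-y\|^2/\epsilon\le K$. If there is no such $t$, set
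$\NN(K)=\infty$. We write $\asymp$ for equality up to constant factors.

\begin{theorem}\label{th:complexity}
There is $K_0$ such that the following hold for $K\ge K_0$.
\begin{itemize}
\item[(i)] If $p\ge p_*$, then
\[
\log\NN(K)\asymp\log K\cdot
\min\Big\{\frac1{\sqrt{p-p_*}},\ \sqrt{M+1},\ \log K\Big\}.
\]
\item[(ii)] If $p<p_*$ and $\alpha_{\max}=\infty$, then $\NN(K)=\infty$. If
$p<p_*$ and $\alpha_{\max}<\infty$, then
\[
\log\NN(K)\asymp(\alpha_{\max}/C)^{(1-\lambda)/2}\,\log K.
\]
\end{itemize}
In (i), $K_0$ and the implied constants depend only on
$\gamma,\theta,\alpha_0,L,\kappa,\tau$. In (ii) they may also depend on $p$. All
lower bounds are attained on quadratics, with exact gradients on the clean
iterations.
\end{theorem}

\begin{proof}
Since $\Delta_0\le LR_0^2/2$, the constant in Theorem~\ref{th:convex} satisfies
\begin{equation}\label{eq:up}
B_m\le K^{c\sqrt{W_m}}\qquad(K\ge2).
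\end{equation}
Lemma~\ref{lem:quad}, with $\epsilon=2L/K$, shows that
\begin{equation}\label{eq:low}
\log K\ge c(1+\Lambda_p\Sigma_J)\quad\Longrightarrow\quad\NN(K)>\gamma^{-J}.
\end{equation}

(i) Here $2p-1\ge(1-\gamma)/(1+\gamma)$ and
$1-\rho=(1+\gamma)(p-p_*)/(p\gamma)\asymp p-p_*$. Let
$Q=\min\{M+1,(1-\rho)^{-1}\}\in[1,\infty]$. We must show that
$\log\NN(K)\asymp\log K\cdot\min\{\sqrt Q,\log K\}$. Summing the geometric series
gives
\[
\tfrac12\min\{j+1,Q\}\le W_{j\wedge M}\le\min\{j+1,Q\}.
\]

If $Q<\infty$, then \eqref{eq:mean}, \eqref{eq:up} and Markov's inequality give
$\log\NN(K)\le c\sqrt Q\log K$. For any $Q$, \eqref{eq:tail} with
$t=\lceil\gamma^{-m}\rceil$ gives $P(N_\epsilon>t)\le c\gamma^mK^{c\sqrt{m+1}}$.
This is at most $1/2$ when $m$ is a large enough constant multiple of $\log^2K$,
rounded up. Hence also $\log\NN(K)\le c\log^2K$.

For the lower bound, suppose first that $\rho\ge1/2$. Then $1-p\ge\gamma/4$, so
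$\Lambda_p\le c$. Moreover, $\Sigma_J\le3\sqrt J+2J/\sqrt Q$. Thus \eqref{eq:low}
applies with $J=\lfloor c'\log K\cdot\min\{\sqrt Q,\log K\}\rfloor$, for a small
constant $c'>0$ and large $K$.

If $\rho<1/2$, then $Q<2$, and it suffices to show that $\NN(K)\ge cK$. Take
$\phi(u)=\mu\gamma^Ju^2/2$ on $\RR$, with $u^0=z^0=1$ and idle corrupted
iterations. Lemma~\ref{lem:brake} gives $f(x^k)\ge\mu\gamma^J/(2e)$ for
$k\le\gamma^{-J}$. Choose the largest $J$ for which this bound exceeds $2L/K$.

(ii) Now $\rho>1$. For finite $M$ we have
$W_M\asymp\rho^M=(\alpha_{\max}/C)^{1-\lambda}$, and the upper bound follows from
\eqref{eq:mean} and \eqref{eq:up}. For every $M$,
\[
\Sigma_J\le\frac1{1-\rho^{-1/2}}+\frac J{\sqrt{W_M}}.
\]
If $M=\infty$, the last term vanishes, so for large $K$ the premise of
\eqref{eq:low} holds for every $J$. If $M<\infty$, it holds for
$J=\lfloor c'\sqrt{W_M}\log K\rfloor$, with $c'>0$ independent of $M$.
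\end{proof}

\begin{remark}
These results are consistent with \cite{CS,BCS,JSX}, whose convex bounds involve
$D$. They show how far $D$ is from being replaceable by the initial distance. For
$p<p_*$ and no cap, one fixed value of $LR^2/\epsilon$ can require
$\gamma^{2-n}$ iterations on a strictly convex quadratic in $n$ variables. The
lower bounds do not involve $\tau$, so they apply unchanged under the accuracy
condition of \cite{CS}. The upper bounds apply there with
$\tau=\kappa\alpha_{\max}$.
\end{remark}

\section{Conclusions}

A line search with probabilistic models has two probability thresholds. The known
condition $p>1/2$ keeps false failures from collapsing the step size. The condition
$p\ge1/(1+\gamma)$ keeps false successes from inflating it. For the uncapped
method, the second condition is necessary and sufficient for convergence of the
values on convex functions, and for convergence of the iterates on analytic
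functions with bounded level sets. It gives a rule for choosing the backtracking
factor: if the models are accurate with probability $p>1/2$, take
$\gamma\ge(1-p)/p$.

We have determined the complexity exponents only up to constant factors. We have
also not treated unequal factors for increase and decrease, noisy function values,
or cubic regularization without a lower bound on its parameter.

\end{document}
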